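# On the Sample Complexity of Signature Selection Using Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sample paths Lasso regression needs in order to select $q$ true predictors among the $p$ components of a signature truncated at a fixed order $K$. The finite sample theorem of Guo, Wang, Zhang, and Zhao requires more than $p^7$ paths. The best later guarantee we know of requires more than $q^2\log p+q(\log p)^K$. We prove that order $q\log p$ paths suffice under the irrepresentable condition, with no restriction on the relative size of $p$ and $q$. This holds for the Itô signature of any correlated Brownian motion. It also holds for the Stratonovich signature, and for Ornstein–Uhlenbeck processes with a common speed of mean reversion, if the inverse correlation matrix of the process has bounded average absolute row sum. For standard Brownian motion we prove a matching lower bound, and we show that the worst-case leading constant is $9^K$ up to a polynomial factor in $K$.

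**Keywords:** Signature transform, Lasso, Sign consistency, Sample complexity, Wiener chaos

## 1 Introduction

**Background and Problem Statement.** The signature of a $d$-dimensional path, truncated at order $K$, has $p\asymp d^K$ components. Lasso regression is used to select a few of them because $p$ can easily exceed the number $N$ of observed paths. For Gaussian predictors, Wainwright (2009) shows that Lasso recovers the signs of $q$ true coefficients from order $q\log p$ samples. His argument uses the independence of uncorrelated Gaussian variables. Signature components are dependent even when uncorrelated, and their tails are heavy.

Guo et al. (2025) began the study of this problem. They derive the correlation structure of the Itô and Stratonovich signatures of Brownian motion and of the Ornstein–Uhlenbeck (OU) process. Their Theorems 7 and 8 establish consistency in finite sample. The failure probability there decays like $N^{-1}$, and the bound is vacuous unless $N>p^7$.

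Horvath et al. (2026, Theorem 3) treat time-augmented diffusions, a growing truncation order, and truncation error. Even with its $K$-dependent prefactor removed, their sample size condition reads $N\gg q^2\log p+q(\log p)^K$. Cheng et al. (2026) obtain prediction bounds for dependent paths from order $q(\log p)^{K+2}$ samples, but such bounds do not give sign consistency of Lasso.

**Main Results and Contribution.** We keep the model, the standardized estimator, and the irrepresentable condition of Guo et al. (2025).

First, we show that order $q\log p$ paths give sign consistency and an $l_\infty$ error bound (Theorem 1 and Corollary 1). For a fixed model, the failure probability is at most of order $\exp(-cN^{1/K})$. For arbitrary mixing matrices and unequal speeds of mean reversion, we obtain the weaker sample size $q\log p+q^{3/2}$.

Second, we show that the order $q\log p$ is necessary (Theorem 2). The leading constant can be exponentially large in $K$ even when the correlation matrix of the signature is the identity. Our upper and lower bounds agree on the base of the exponential, which is 9.

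Third, for the Itô signature of Brownian motion, we find exactly when the irrepresentable condition holds for every support (Proposition 1). The admissible correlation does not shrink with $q$.

Sign consistency depends on the least squares coefficients of each false predictor on the true ones. These regressions are misspecified, so the coefficients are biased. General theory bounds such a bias by order $q/N$ in the Euclidean norm (see Chang et al. 2023). Our main step proves the same bound in the $l_1$ norm. It combines Malliavin calculus with the leave-one-out expansion used to study inversion bias (Dereziński et al. 2021). A second step uses the standardization of the predictors to remove the extra powers of $\log p$ caused by heavy tails.

We also rely on the primal–dual construction of Wainwright (2009), the eigenvalue bounds of Oliveira (2016) and Mourtada (2022), and hypercontractivity, which Lechiheb (2025) has applied to signatures.

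**Notation.** For vectors, $|\cdot|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are the Euclidean, $l_1$, and maximum norms, and $e_w$ is a coordinate vector. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The $L^r$ norm of a random vector or matrix is that of its Euclidean or operator norm. For sample values $f_1,\dots,f_N$, we write $\|f\|_N^2=N^{-1}\sum_nf_n^2$, with inner product $\langle\cdot,\cdot\rangle_N$. The constants $C_0$ and $C_*$ are absolute. The positive constants $C$ and $c$ may change from line to line and depend only on $K$ and the largest speed of mean reversion.

**Outline.** Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The appendix contains the lemmas and proofs.

## 2 Background

### 2.1 Processes and Their Signatures

Let $W$ be a standard Brownian motion in $\mathbb R^d$, $d\ge2$, and let
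$$X_t=\Gamma Y_t,\qquad dY^i_t=-\kappa_iY^i_t\,dt+dW^i_t,\qquad Y_0=0,\qquad 0\le t\le1.$$
Here $\Gamma$ is a $d\times d$ matrix, $\kappa_i\ge0$, and $\bar\kappa=\max_i\kappa_i$. Brownian motion is the case $\bar\kappa=0$. Other time horizons reduce to this one by scaling. Because the predictors will be standardized, we may assume that the rows $g_1,\dots,g_d$ of $\Gamma$ are unit vectors. Put $\Omega=\Gamma\Gamma^\top$.

Fix $K\ge2$. A *word* is a sequence $w=(w_1,\dots,w_k)$ of letters in $\{1,\dots,d\}$ with $0\le k\le K$. There are $p=\sum_{k=0}^Kd^k$ words. Define
$$S(X)^w_t=\int_{0<t_1<\dots<t_k<t}dX^{w_1}_{t_1}\cdots dX^{w_k}_{t_k},\qquad S_w=\frac{S(X)^w_1}{\|S(X)^w_1\|_{L^2}},$$
with $S(X)^\emptyset_t=1$. The integrals are either all Itô or all Stratonovich.

### 2.2 Feature Selection Using Lasso Regression

We observe $N$ independent paths, with normalized components $S_{nw}$, and responses
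$$y_n=\sum_w\beta_wS_{nw}+\varepsilon_n .$$
The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the paths. Let $A$ be the support of $\beta$ and $q=\#A\ge1$.

Put $\hat\sigma_w=\|S_w\|_N$, $\tilde S_{nw}=S_{nw}/\hat\sigma_w$, and $\tilde\beta_w=\hat\sigma_w\beta_w$. With the penalty scaled as in Wainwright (2009), the estimator is
$$\hat\beta\in\arg\min_b\Big\{\frac1{2N}|y-\tilde Sb|^2+\lambda\|b\|_1\Big\}.\tag{1}$$

### 2.3 The Irrepresentable Condition

Let $\Delta=\mathbb E[SS^\top]$ and $\hat\Delta=\tilde S^\top\tilde S/N$. Assume that $\Sigma=\Delta_{AA}$ is invertible, and put $\zeta=\|\Sigma^{-1}\|_\infty$, so that $\zeta\ge\|\Sigma^{-1}\|\ge1$. The irrepresentable condition (Zhao and Yu 2006, Wainwright 2009) is
$$\|\Delta_{A^cA}\Sigma^{-1}\|_\infty\le1-\gamma\quad\text{for some }\gamma\in(0,1].\tag{2}$$
This is condition II of Guo et al. (2025).

For a square integrable functional $F$, let $\Pi F=\Sigma^{-1}\mathbb E[S_AF]\in\mathbb R^A$ be its vector of population regression coefficients on the true predictors. Condition (2) says that $\|\Pi S_j\|_1\le1-\gamma$ for $j\notin A$. Since $\Pi S_j=e_j$ for $j\in A$, it implies
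$$\|\Pi S_j\|_1\le1\quad\text{for every word }j.\tag{3}$$

## 3 Theoretical Results

### 3.1 Consequences of the Correlation Structure

For the Itô signature of Brownian motion, $\Delta=\mathrm{diag}(1,\Omega,\dots,\Omega^{\otimes K})$ (Guo et al. 2025, Theorem 3). Let $\rho=\max_{a\ne b}|\Omega_{ab}|$, and let $q_{\max}$ be the largest number of true predictors of any one order. The proof of their Theorem 7 shows that
$$\rho<\frac1{2q_{\max}-1}\quad\Longrightarrow\quad\zeta<2\ \text{ and (2) holds with }\ \gamma=\frac{1-(2q_{\max}-1)\rho}{1-(q_{\max}-1)\rho}.\tag{4}$$

The next criterion does not involve the support. It rests on diagonal dominance of the inverse Gram matrix, a condition used for Lasso by Duan et al. (2012).

**Proposition 1.** *Consider the Itô signature of a Brownian motion with $\Omega$ invertible. Let $\Theta=\Omega^{-1}$ and $\vartheta=\max_a\sum_{b\ne a}|\Theta_{ab}|/\Theta_{aa}$. Condition (2) holds for every support if and only if $(1+\vartheta)^K<2$. In that case one can take $\gamma=2-(1+\vartheta)^K$, and $\zeta\le\|\Theta\|_\infty^K$.*

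For $d=2$ the criterion reads $\rho<2^{1/K}-1$.

Our analysis needs a version of (3) for integrals with time-dependent weights. Let $H=L^2([0,1];\mathbb R^d)$. For $f\in H^{\otimes k}$, let $I_k(f)$ be the multiple Wiener integral of the symmetrization of $f$ with respect to $W$. Let $H_a\subset H$ consist of the kernels of the integrals $\int\phi\,dX^a$ with $\phi\in L^2[0,1]$. For a word $v$ of length $k$, put $H_v=H_{v_1}\otimes\dots\otimes H_{v_k}$, with $H_\emptyset=\mathbb R$. Define
$$\chi=\sup\big\{\|\Pi I_k(f)\|_1:\ v\text{ a word of length }k\le K,\ f\in H_v,\ \|f\|\le1\big\}.$$

**Proposition 2.** *Assume (2).*

*(a) For the Itô signature of Brownian motion, $\chi\le\sqrt{K!}$.*

*(b) Suppose that $\kappa_1=\dots=\kappa_d\ge0$ and that $\Omega$ is invertible. Let $\mu=d^{-1}\sum_{a,b}|(\Omega^{-1})_{ab}|$. For both signatures, $\chi\le C\mu^{\lfloor K/2\rfloor}$.*

*(c) In all cases, $\chi\le\sqrt{K!\,\zeta q}$.*

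For example, if all correlations equal $\rho\in[0,1)$, then $\mu\le2/(1-\rho)$ in every dimension.

### 3.2 Consistency in Finite Sample

**Theorem 1.** *There are constants $C_*$, $C$, and $c$ with the following property. Assume (2), let $\lambda\ge\frac{4\sigma}\gamma\sqrt{\frac{\log p}N}$, and suppose that*
$$N\ge m\,(3\log p+C)+\frac{C\chi\zeta q}\gamma,\qquad\text{where}\quad m=C_*9^K\frac{\zeta q}{\gamma^2}+C.\tag{5}$$
*Put*
$$T=\frac Nm,\qquad s=\begin{cases}T^{1/K}&\text{if }N\ge m^3,\\ N^{1/(24K^3)}&\text{if }N<m^3.\end{cases}\tag{6}$$

*(a) Suppose that $\min_{w\in A}|\beta_w|\ge4\zeta\lambda$. Then, with probability at least*
$$1-Ce^{-c\min(T,s)}-2e^{-\gamma^2N\lambda^2/(16\sigma^2)},\tag{7}$$
*problem (1) has a unique solution, $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)$, and $\|\hat\beta-\tilde\beta\|_\infty\le3\zeta\lambda$.*

*(b) Suppose instead that $q$ is replaced by $q^2$ in the definition of $m$, and make no assumption on the size of the coefficients. Then, with probability at least (7), the solution is unique, its support is contained in $A$, and $\|\hat\beta-\tilde\beta\|_\infty\le3\zeta\lambda$.*

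The probability (7) tends to one as $p\to\infty$. Inserting (4) and Proposition 2 into (5) gives the following sample sizes.

**Corollary 1.** *Under (2), the sample size condition of Theorem 1(a) holds in each of these cases.*

| Process and signature | Sufficient sample size |
|---|---|
| Brownian motion, Itô, $\rho<1/(2q_{\max}-1)$ | $C\gamma^{-2}q\log p$ |
| Brownian motion, Itô, any $\Omega$ | $C\zeta\gamma^{-2}q\log p$ |
| Equal speeds, $\Omega$ invertible, either signature | $C\zeta\gamma^{-2}q\,(\log p+\mu^{\lfloor K/2\rfloor})$ |
| Any speeds, any $\Omega$, either signature | $C\zeta\gamma^{-2}q\,(\log p+\sqrt{\zeta q})$ |

The first row is the setting of Theorem 7 of Guo et al. (2025). The last two rows cover the setting of their Theorem 8.

### 3.3 Tightness of the Sample Size

The Itô signature of standard Brownian motion has $\Delta=I$ and $\gamma=\zeta=1$. Even in this case the order in Theorem 1(a) cannot be lowered.

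**Theorem 2.** *Fix $K\ge2$ and consider the Itô signature of Brownian motion with $\Omega=I$. Take any sequence of models with $q\to\infty$ and $d\ge4Kq$. Let $\mathcal E$ be the event that, for some $\lambda>0$, problem (1) has a unique solution and this solution has the signs of $\beta$. Then $\limsup\mathbb P(\mathcal E)\le1/2$ in each of the following cases.*

*(a) The support is arbitrary and $N\le(K+1)^{-1}q\log p$.*

*(b) The support consists of the words $(1,\dots,1,a)$ of length $K$ with $2\le a\le q+1$, and $N\le9^{K-1}(K+1)^{-3}q\log p$.*

In this setting, (5) asks for $(3C_*+o(1))\,9^Kq\log p$ paths. The worst-case leading constant is therefore $9^K$ up to a factor polynomial in $K$. For independent Gaussian predictors, which have the same correlation matrix, the constant is 2 (Wainwright 2009).

## 4 Conclusion

At a fixed truncation order, Lasso selects signature components from order $q\log p$ paths, as it does Gaussian predictors. Dependence and heavy tails affect the constant, and they do so in a way that the correlation matrix does not reveal.

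We have not optimized the dependence of the lower-order constants on $K$, and we do not treat time augmentation or truncation error. We also do not know whether the term $q^{3/2}$ in the last row of Corollary 1, or the factor $q^2$ in Theorem 1(b), is necessary.

## Appendix: Lemmas and Proofs

### A.1 Known Inequalities

Let $\mathcal P_K$ be the sum of the Wiener chaoses of orders $0,\dots,K$. We often use that $\mathbb P(|Z|>e\|Z\|_{L^r})\le e^{-r}$ and that $\|\max_{i\le n}|Z_i|\|_{L^r}\le n^{1/r}\max_i\|Z_i\|_{L^r}$.

**(F1) Hypercontractivity** (Janson 1997). For real or Hilbert-valued $F\in\mathcal P_K$ and $r\ge2$, we have $\|F\|_{L^r}\le(r-1)^{K/2}\|F\|_{L^2}$. In particular, if $F,F'\in\mathcal P_K$ have $L^2$ norm at most one, then $\mathbb E[F^2F'^2]\le9^K$ and $\mathbb P(|F|>u)\le C\exp(-cu^{2/K})$.

**(F2) Sums** (Hitczenko et al. 1997; Kuchibhotla and Chakrabortty 2022). If $Z_1,\dots,Z_N$ are i.i.d. with $\|Z_1\|_{L^r}\le r^K$ for all $r\ge2$, then
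$$\Big\|\frac1N\sum_nZ_n-\mathbb EZ_1\Big\|_{L^r}\le C\Big(\sqrt{\frac rN}+\frac{r^K}N\Big),\qquad r\ge2.$$
By (F1), this applies after scaling to products of two elements of $\mathcal P_K$ and to truncations of such products. For vectors we apply it entrywise, using $\|b\|_{L^r}^2\le\sum_i\|b_i\|_{L^r}^2$.

**(F3) Smallest eigenvalue.** Let $x\in\mathbb R^q$ have entries in $\mathcal P_K$ and satisfy $\mathbb E[xx^\top]=I$. For i.i.d. copies $x_1,\dots,x_N$, put
$$Q=\Big(\frac1N\sum_ix_ix_i^\top\Big)^{-1},\qquad Q_n=\Big(\frac1N\sum_{i\ne n}x_ix_i^\top\Big)^{-1}.$$
If $N\ge Cq$, then $\mathbb P(\|Q\|>2)\le e^{-cN}$, and $\|Q\|_{L^r}\le4$ and $\|Q_n\|_{L^r}\le4$ for $1\le r\le cN$.

The tail bound is Theorem 3.1 of Oliveira (2016), which needs only the equivalence of the $L^4$ and $L^2$ norms of linear forms in $x$. For the moments, Carbery and Wright (2001) give $\mathbb P(|u^\top x|\le\epsilon|u|)\le C\epsilon^{1/K}$ for $u\neq0$. Under this small-ball condition, Mourtada (2022, Corollary 4) gives $\|Q\|_{L^{2r}}\le C$ for $r\le cN$. Hence $\mathbb E\|Q\|^r\le2^r+C^re^{-cN/2}\le3^r$ when $r/N$ is small enough. The bound for $Q_n$ follows by using $N-1$ samples.

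With $h_n=x_n^\top Q_nx_n/N$, the Sherman–Morrison formula gives
$$Qx_n=\frac{Q_nx_n}{1+h_n},\qquad Q_n-Q=\frac{Q_nx_nx_n^\top Q_n}{N(1+h_n)}.\tag{8}$$

**(F4) Martingales** (Freedman 1975). Let $d_n$ be martingale differences and $V=\sum_n\mathbb E[d_n^2\mid\mathcal F_{n-1}]$. Then
$$\mathbb P\Big(\Big|\sum_nd_n\Big|\ge u,\ V\le v,\ \max_n|d_n|\le b\Big)\le2\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$
This is Freedman's inequality applied to the supermartingale differences $\min(\pm d_n,b)$.

**(F5) Random signs** (Ledoux and Talagrand 1991, Theorem 4.7). For fixed Euclidean vectors $y_i$, independent uniform signs $\epsilon_i$, and $r\ge2$,
$$\Big\|\sum_i\epsilon_iy_i\Big\|_{L^r}\le C_0\Big(\sum_i|y_i|^2\Big)^{1/2}+C_0\sqrt r\,\Big\|\sum_iy_iy_i^\top\Big\|^{1/2}.$$

### A.2 Lemmas

For a word $v$ of length $k$, write $g_v=g_{v_1}\otimes\dots\otimes g_{v_k}$, and let $\mathcal S_k=\{0<t_1<\dots<t_k<1\}$.

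**Lemma 1.** *For every word $w$, we have $c\le\|S(X)^w_1\|_{L^2}\le C$. Moreover, $S_w$ is a sum of at most $C$ terms $I_k(f)$, each with $\|f\|\le C$ and $f\in H_v$ for some word $v$. In particular, $S_w\in\mathcal P_K$.*

*Proof.* We have $\int\phi^\top dY=I_1(U\phi)$, where $U$ acts on coordinate $l$ by
$$(U_l\phi)(t)=\phi(t)-\kappa_l\int_t^1e^{-\kappa_l(u-t)}\phi(u)\,du,\qquad(U_l^{-1}\phi)(t)=\phi(t)+\kappa_l\int_t^1\phi(u)\,du.$$
Thus $\|U\|\le2$, $\|U^{-1}\|\le1+\bar\kappa$, and $H_a=\{U(\phi g_a):\phi\in L^2[0,1]\}$ is closed.

Partition $[0,1]$ into equal intervals $J_i$, with increments $\delta_iX$. Since $\sum_i|U_l1_{J_i}|\le2$ pointwise,
$$\sum_{i,i'}\big|\mathbb E[\delta_iX^a\,\delta_{i'}X^b]\big|\le4\sum_l|\Gamma_{al}\Gamma_{bl}|\le4.\tag{9}$$

Let $w$ have length $k$. Then $S(X)_1^w$ is the limit in probability of sums
$$\sum_{i_1\le\dots\le i_k}a_{i_1\dots i_k}\,\delta_{i_1}X^{w_1}\cdots\delta_{i_k}X^{w_k}$$
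with weights in $[0,1]$ that equal one for strictly increasing indices. These are left-point sums in the Itô case and signatures of piecewise linear interpolations in the Stratonovich case (Friz and Victoir 2010, Chapter 14).

Wick's formula splits such a sum into one term for each partial pairing of the $k$ positions. Let $v$ be the word of unpaired letters and $k'$ its length. The corresponding term is $I_{k'}(U^{\otimes k'}(\phi g_v))$, where $|\phi|\le2^{k-k'}$ by (9). Its kernel lies in $H_v$ and has norm at most $2^k$. Passing to weak limits along a subsequence gives a decomposition of $S(X)_1^w$ of the required form, and hence the upper bound on its norm.

The component of order $k$ is $I_k(U^{\otimes k}(1_{\mathcal S_k}g_w))$. Since $U^{\otimes k}$ commutes with symmetrization, this component has $L^2$ norm at least $(1+\bar\kappa)^{-k}/\sqrt{k!}$. This gives the lower bound, and dividing by the norm gives the decomposition of $S_w$. $\square$

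**Lemma 2.** *Let $B$ be a positive semidefinite matrix indexed by $A$, with $b=\sum_{u,v}|B_{uv}|\le1$. Let $\psi(h)=h/(1+h)$. For every word $j$,*
$$\big\|\Pi\big(S_j\,\psi(S_A^\top BS_A)\big)\big\|_1\le C\chi b.$$

*Proof.* Write $F=\Phi(S)=S_j\psi(h)$ with $h=S_A^\top BS_A$. Let $D$ be the Malliavin derivative. By Stroock's formula (Nualart 2006), the component of $F$ in the $k$-th chaos is $I_k(\mathbb ED^kF)/k!$. Since $S_A$ has entries in $\mathcal P_K$,
$$\Pi F=\sum_{k=0}^K\frac1{k!}\,\Pi I_k(\mathbb ED^kF).\tag{10}$$

For $f\in H_v$, the derivative $D^iI_k(f)$ is a sum over ordered choices of $i$ of the $k$ tensor factors, with the other factors integrated. Each term takes values in the tensor product of the chosen spaces $H_a$. By Lemma 1 and (F1), $D^iS_w$ is therefore a sum of at most $C$ random tensors. Each takes values in a fixed space $H_{v'}$, and its $L^r$ norm is bounded in terms of $r$, $K$, and $\bar\kappa$.

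By the chain rule, $D^kF$ is a sum of terms
$$\partial_{w_1}\cdots\partial_{w_l}\Phi(S)\ D^{i_1}S_{w_1}\otimes\dots\otimes D^{i_l}S_{w_l},$$
with tensor factors suitably permuted. The sum runs over words $w_1,\dots,w_l$ and over partitions of $\{1,\dots,k\}$ into blocks, whose sizes are $i_1,\dots,i_l$. By Hölder's inequality, $\mathbb ED^kF$ is thus a finite sum of elements of spaces $H_v$ whose norms add up to at most $CR$, where
$$R=\sum_{l=0}^K\ \sum_{w_1,\dots,w_l}\|\partial_{w_1}\cdots\partial_{w_l}\Phi(S)\|_{L^2}.$$
Now (10) gives $\|\Pi F\|_1\le C\chi R$.

It remains to show that $R\le Cb$. For each fixed $r$, (F1) shows that
$$\|h\|_{L^r},\qquad\sum_w\|\partial_wh\|_{L^r},\qquad\sum_{w,w'}|\partial_w\partial_{w'}h|$$
are at most a constant times $b$. Higher derivatives of $h$ vanish. On $[0,\infty)$ we have $0\le\psi(h)\le h$ and $|\psi^{(i)}|\le i!$. Expand each derivative of $\Phi$ by the product and chain rules, and apply Hölder's inequality. Each index $w_i$ occurs in exactly one factor, so the sums over indices factorize. Every term contains $\psi(h)$ or a derivative of $h$. Since $b\le1$, we obtain $R\le Cb$. $\square$

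Let $\hat\Sigma=N^{-1}\sum_nS_{nA}S_{nA}^\top$, and let $\hat\Pi F=\hat\Sigma^{-1}N^{-1}\sum_nS_{nA}F_n$ be the sample version of $\Pi F$.

**Lemma 3 (Bias).** *Assume (2), and let $\eta=(1+\chi)\zeta q/N\le c$. Then*
$$\max_j\|\mathbb E\hat\Pi S_j-\Pi S_j\|_1\le C\eta,\qquad\|\mathbb E\hat\Sigma^{-1}\|_\infty\le(1+C\eta)\zeta.$$

*Proof.* Apply (F3) to $x=\Sigma^{-1/2}S_A$. Define
$$P(N)=\mathbb E\hat\Sigma^{-1}=\Sigma^{-1/2}\,\mathbb E[Q]\,\Sigma^{-1/2},\qquad M=M(N)=\Sigma^{-1/2}\,\mathbb E[Q_1]\,\Sigma^{-1/2}.$$
Then $M(N)=\frac N{N-1}P(N-1)$. By (8), $0\preceq\mathbb E[Q_1-Q]\preceq\mathbb E[Q_1^2]/N\preceq16I/N$. Hence
$$\|M(N)-P(N)\|_\infty\le16\zeta\sqrt q/N\le16\eta.\tag{11}$$

*Step 1: the lemma holds if $\|M\|_\infty\le3\zeta$.* Let $\bar h=x_1^\top\mathbb E[Q_1]x_1/N=S_{1A}^\top MS_{1A}/N$. For a fixed vector $u$, deleting one more sample changes $u^\top Q_1u$ by at most $C|u|^2/N$ in $L^2$, by (8), (F1), and (F3). The Efron–Stein inequality gives $\mathrm{Var}(u^\top Q_1u)\le C|u|^4/N$. Conditioning on $x_1$, we obtain
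$$\|h_1-\bar h\|_{L^2}\le Cq/N^{3/2}.$$

Fix $z$ with $\|z\|_\infty\le1$. Put $\bar z=\Sigma^{-1/2}z$, so that $|\bar z|^2\le\zeta q$. By exchangeability and (8),
$$z^\top\mathbb E\hat\Pi S_j=\mathbb E\Big[\frac{S_{1j}\,x_1^\top Q_1\bar z}{1+h_1}\Big].$$
By Hölder's inequality, replacing $h_1$ by $\bar h$ changes the right side by at most $C\sqrt{\zeta q}\,q/N^{3/2}\le C\eta$. After this replacement we can integrate out $Q_1$, which is independent of the first path. With $v=\Sigma Mz$, the result is
$$\mathbb E\big[S_{1j}(1-\psi(\bar h))S_{1A}^\top\big]Mz=v^\top\Pi S_j-v^\top\Pi\big(S_j\psi(\bar h)\big).$$
Lemma 2 applies with $B=M/N$ and $b\le3\zeta q/N$. Therefore
$$|z^\top\mathbb E\hat\Pi S_j-v^\top\Pi S_j|\le C\eta\,(1+\|v\|_\infty)\quad\text{for every word }j.\tag{12}$$

For $j\in A$ we have $\hat\Pi S_j=\Pi S_j=e_j$. So (12) gives $\|z-v\|_\infty\le C\eta(1+\|v\|_\infty)$. As $\eta$ is small, $\|z-v\|_\infty\le C\eta$. Substituting this into (12) and using (3) proves the first claim. Since $Mz=\Sigma^{-1}v$, we also get
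$$\|M\|_\infty\le(1+C\eta)\zeta\le2\zeta.\tag{13}$$
Together with (11), this proves the second claim.

*Step 2: downward induction on the sample size.* The hypothesis $\eta\le c$ remains true for every $N'\ge N$. By the law of large numbers and (F3), $P(N')\to\Sigma^{-1}$ as $N'\to\infty$. Hence $\|P(N')\|_\infty\le2\zeta$ for all large $N'$.

Suppose this bound holds for some $N'\ge N$. Then (11) gives $\|M(N')\|_\infty\le3\zeta$, and (13) gives $\|P(N'-1)\|_\infty\le\|M(N')\|_\infty\le2\zeta$. The induction reaches $N'=N$, so Step 1 applies. $\square$

**Lemma 4 (Fluctuations).** *Let $x$ be as in (F3), with $q\le p$. Let $f_1,\dots,f_p\in\mathcal P_K$ satisfy $\|f_j\|_{L^2}\le1$ and $\mathbb E[xf_j]=0$. Let $m\ge\max(q,C)$, define $T$ and $s$ by (6), and assume $T\ge\max(\log p,C)$. Fix vectors $z,u_1,\dots,u_q\in\mathbb R^q$ with $|z|^2\le m$ and $|u_i|\le1$. Put $\hat\xi_n=x_n^\top Qz$ and $F_j=\langle f_j,\hat\xi\rangle_N$. Outside an event of probability at most $Cpe^{-T}+Ce^{-cs}$, for all $i$ and $j$,*
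$$|F_j-\mathbb EF_j|\le C_03^K+3\|f_j\|_N,\qquad|u_i^\top(Q-\mathbb EQ)z|\le C_03^K.$$

*Proof.* By hypothesis, we may take $m$, $T$, and $N$ larger than any given constant depending on $K$.

**Case 1: $N\ge m^3$.** Here $m\le\sqrt T$ and $s\le\sqrt T$. Let $r=c_1s\ge4$ for a small constant $c_1$. Then
$$m\Big(\sqrt{\frac rN}+\frac{r^K}N\Big)=\sqrt{\frac{mr}T}+\frac{r^K}T\le2\sqrt{c_1}.\tag{14}$$

Put $\xi=x^\top z$ and $b=N^{-1}\sum_nx_n\xi_n-z$. Then $Qz-z=-Qb$ and $\|\hat\xi-\xi\|_N^2=b^\top Qb$. By (F2) and (14), $\|b\|_{L^r}\le C\sqrt{c_1}$. For small $c_1$, (F3) shows that $|Qz-z|$ and $\|\hat\xi-\xi\|_N$ are at most one, both in $L^2$ and outside an event of probability $e^{-r}+e^{-cN}$. This proves the second inequality of the lemma. Since $\mathbb E[f_j\xi]=0$, it also gives
$$|\mathbb EF_j|\le1,\qquad|F_j-\langle f_j,\xi\rangle_N|\le\|f_j\|_N.$$

It remains to bound $\langle f_j,\xi\rangle_N$. Put $\omega=\xi/\sqrt m$, $\ell=m^{1/(4K)}$, and $B_j=\{\max(|f_j|,|\omega|)>m^{1/4}\}$. For large $m$, (F1) gives
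$$me^\ell\,\mathbb P(B_j)\le1,\qquad\mathbb E[|f_j\xi|1_{B_j}]\le1,\qquad m\,\mathbb E[\omega^21_{\omega^2>\ell}]\le1.$$
The variable $f_j\xi1_{B_j^c}$ is bounded by $m$, has second moment at most $9^Km$, and has mean of absolute value at most one. By (F4), its sample mean has absolute value at most $C_03^K$, except with probability $2e^{-T}$.

Let $\mathcal I_j$ be the set of samples for which $B_j$ occurs. Then $\mathbb Ee^{\ell\#\mathcal I_j}\le\exp(Ne^\ell\mathbb P(B_j))\le e^T$. So $\ell\,\#\mathcal I_j\le2T$, except with probability $e^{-T}$. By (F2) and (14), $T^{-1}\sum_n\omega_n^21_{\omega_n^2>\ell}\le2$ outside an event of probability $e^{-r}$ that does not depend on $j$. Consequently
$$\frac1N\sum_{n\in\mathcal I_j}\xi_n^2=\frac1T\sum_{n\in\mathcal I_j}\omega_n^2\le4.$$
By the Cauchy–Schwarz inequality, the samples in $\mathcal I_j$ contribute at most $2\|f_j\|_N$ to $|\langle f_j,\xi\rangle_N|$. This completes Case 1.

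**Case 2: $N<m^3$.** Here $\sqrt m\ge s^{4K^3}$, and we may assume $s\ge\log N$.

*Step 1: truncation.* Put $L=s^{K^2}$, $\ell=s^{K+1}$, $\bar f_j=f_j1_{|f_j|\le L}$, and $\bar F_j=\langle\bar f_j,\hat\xi\rangle_N$. By (F1), $\mathbb P(|f_j|>L)\le C\exp(-cs^{2K})$. Since $K\ge2$, for large $N$ we get
$$Ne^\ell\,\mathbb P(|f_j|>L)\le1,\qquad\|f_j-\bar f_j\|_{L^2}\le1/N.$$
As in Case 1, the set $\mathcal I_j=\{n:|f_{nj}|>L\}$ satisfies $\ell\,\#\mathcal I_j\le2T$, except with probability $e^{-T}$.

By (8), (F1), and (F3),
$$|\hat\xi_n|\le|x_n^\top Q_nz|,\qquad\|\hat\xi_n\|_{L^{2s}}\le Cs^{K/2}\sqrt m.\tag{15}$$
Hence $\max_n\hat\xi_n^2\le\ell m$, except with probability $e^{-s}$. On these events $N^{-1}\sum_{n\in\mathcal I_j}\hat\xi_n^2\le2$, so $|F_j-\bar F_j|\le\sqrt2\,\|f_j\|_N$. Also $|\mathbb EF_j-\mathbb E\bar F_j|\le4\sqrt m/N\le1$. It therefore suffices to bound $\bar F_j-\mathbb E\bar F_j$.

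*Step 2: leave-one-out residuals.* Define
$$\theta_{nj}=\frac1NQ_n\sum_{i\ne n}x_i\bar f_{ij},\qquad R_n=\max_j|\theta_{nj}|,\qquad\tilde f_{nj}=\bar f_{nj}-x_n^\top\theta_{nj}.$$
We claim that
$$\|R_n\|_{L^{4s}}\le4,\qquad\big\|\max_j|\tilde f_{nj}|\big\|_{L^{2s}}\le Cs^{-K}\sqrt m.\tag{16}$$
Since $L\le s^{-K}\sqrt m$, the second bound needs to be checked only for $x_n^\top\theta_{nj}$.

Suppose first that $T\le r:=s^{4K^2}$. Then $\log p\le r$ and $r^K=N^{1/6}$, so (F2) gives $\|\max_j\|f_j\|_N^2\|_{L^r}\le4$. Least squares fitting is an orthogonal projection, so $R_n^2\le\|Q_n\|\max_j\|f_j\|_N^2$. Thus $\|R_n\|_{L^r}\le4$. Applying (F1) to $x_n$, conditionally on the other samples, gives
$$\big\|\max_j|x_n^\top\theta_{nj}|\big\|_{L^r}\le4e\,r^{K/2}=4e\,s^{2K^3}\le Cs^{-K}\sqrt m.$$

Suppose next that $T>s^{4K^2}$. Put $G=\sum_ix_ix_i^\top$. Applying (F2) to the entries of $G$, and bounding $\|G-NI\|$ by the Frobenius norm, gives
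$$\|\mathrm{tr}\,G\|_{L^{4s}}\le CNq,\qquad\|G\|_{L^{4s}}\le N+Cq\sqrt{Ns}.$$
By Bessel's inequality, $|\mathbb E[x\bar f_j]|\le\|f_j-\bar f_j\|_{L^2}\le1/N$. Now symmetrize and apply (F5) conditionally on the data, with exponent $T\ge\max(8s,\log p)$. Using $\sum_i\bar f_{ij}^2x_ix_i^\top\preceq L^2G$ and $qT\le N$, we obtain
$$\Big\|\max_j\Big|\frac1N\sum_{i\ne n}x_i\bar f_{ij}\Big|\Big\|_{L^{8s}}\le\frac1N+\frac{CL}N\Big\|\sqrt{\mathrm{tr}\,G}+\sqrt{T\|G\|}\Big\|_{L^{8s}}\le CL\Big(T^{-1/2}+m^{-1/2}+(s/N)^{1/4}\Big).$$
The right side is at most $Cs^{-K^2}$. By (F3), $\|R_n\|_{L^{4s}}\le Cs^{-K^2}\le4$. Finally, $|x_n^\top\theta_{nj}|\le|x_n|R_n$, and this product has $L^{2s}$ norm at most $Cs^{K/2-K^2}\sqrt q\le Cs^{-K}\sqrt m$. This proves (16).

*Step 3: the martingale bound.* The normal equations give
$$\bar F_j-z^\top\theta_{nj}=\hat\xi_n\tilde f_{nj}/N.$$
Let $\mathcal F_n$ be generated by the first $n$ paths. Since $\theta_{nj}$ does not depend on path $n$, we have $\bar F_j-\mathbb E\bar F_j=\sum_nd_{nj}$ with
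$$d_{nj}=\frac1N\Big(\mathbb E[\hat\xi_n\tilde f_{nj}\mid\mathcal F_n]-\mathbb E[\hat\xi_n\tilde f_{nj}\mid\mathcal F_{n-1}]\Big).$$
By (15) and (16),
$$\big\|\max_{n,j}|d_{nj}|\big\|_{L^s}\le CN^{1/s}s^{-K/2}\frac mN\le\frac1{eT}.$$
Integrate first over path $n$, using (15) and (F1). For every $j$, this gives
$$\sum_n\mathbb E[d_{nj}^2\mid\mathcal F_{n-1}]\le V:=\frac{9^Km}{N^2}\sum_n\mathbb E\big[\|Q_n\|^2(1+R_n)^2\mid\mathcal F_{n-1}\big].$$
By (F3) and (16), $\|V\|_{L^s}\le400\cdot9^K/T$.

So, outside a single event of probability $2e^{-s}$, all $|d_{nj}|$ are at most $1/T$ and $V\le400e\cdot9^K/T$. By (F4), $|\bar F_j-\mathbb E\bar F_j|\le100\cdot3^K$ for all $j$, outside a further event of probability $2pe^{-T}$.

For the second inequality of the lemma, (8) gives $u_i^\top(Q-Q_n)z=-\hat\xi_n\,x_n^\top Q_nu_i/N$. Repeat Step 3 with $-x_n^\top Q_nu_i$ in place of $\tilde f_{nj}$ and $\|Q_n\|$ in place of $R_n$. The bounds (16) hold for these quantities by (F1) and (F3), because $q\le e^s$. $\square$

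### A.3 Proofs

**Proof of Proposition 1.** We have $\Delta^{-1}=\mathrm{diag}(1,\Theta,\dots,\Theta^{\otimes K})$. In each row, the absolute sum of the off-diagonal entries is at most $\alpha=(1+\vartheta)^K-1$ times the diagonal entry. Equality holds in the row of $j_0=(a,\dots,a)$, of length $K$, where $a$ attains the maximum defining $\vartheta$.

Suppose $\alpha<1$. For $\|z\|_\infty\le1$, put $v=\Delta_{\cdot A}\Sigma^{-1}z$. Then $v_A=z$, and $\Delta^{-1}v$ equals $\Sigma^{-1}z$ on $A$ and vanishes off $A$. So $|v_j|\le\alpha\|v\|_\infty$ for $j\notin A$, which forces $\|v\|_\infty\le1$. This gives (2) with $\gamma=1-\alpha$. It also gives $\zeta\le\|\Delta^{-1}\|_\infty=\|\Theta\|_\infty^K$.

Conversely, let $A$ contain every word except $j_0$. Then $\Delta_{j_0A}\Sigma^{-1}=-(\Delta^{-1})_{j_0A}/(\Delta^{-1})_{j_0j_0}$, which has $l_1$ norm $\alpha$. So (2) requires $\alpha<1$. $\square$

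**Proof of Proposition 2.** Part (c) follows from $\|\Pi F\|_1\le\sqrt q\,|\Pi F|\le\sqrt{\zeta q}\,\|F\|_{L^2}$. In parts (a) and (b) the speeds are equal. So every $f\in H_v$ has the form $\phi g_v$, with $\phi\in L^2([0,1]^k)$ and $\|\phi\|=\|f\|$. Assume $\|\phi\|\le1$.

*(a)* Split the cube into $k!$ simplices. This gives $I_k(f)=\sum_\pi J_\pi$, where $J_\pi$ is an iterated Itô integral along a permutation $v_\pi$ of $v$. Its integrand $\phi_\pi$ on $\mathcal S_k$ is deterministic, and $\sum_\pi\|\phi_\pi\|^2\le1$.

Put $c_\pi=\sqrt{k!}\int_{\mathcal S_k}\phi_\pi$, so that $|c_\pi|\le\|\phi_\pi\|$. By the Itô isometry, $\mathbb E[S_wJ_\pi]=c_\pi\mathbb E[S_wS_{v_\pi}]$ for every word $w$. Now (3) gives $\|\Pi I_k(f)\|_1\le\sum_\pi|c_\pi|\le\sqrt{k!}$.

*(b)* Let $\mathrm{Sig}(Y)\in\bigoplus_{l\le K}(\mathbb R^d)^{\otimes l}$ be the truncated signature of $Y$, so that $S(X)^w_1=\langle g_w,\mathrm{Sig}(Y)\rangle$. Its components are linearly independent, because the top chaos components found in Lemma 1 are. For $u\in(\mathbb R^d)^{\otimes k}$, define $\mathcal Lu$ by requiring that $\langle\mathcal Lu,\mathrm{Sig}(Y)\rangle$ be the orthogonal projection of $I_k(\phi u)$ onto their span.

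*Step 1: if $d\ge2K$ and $v$ uses only the letters $1,\dots,K$, then $\|\mathcal Le_v\|_1\le C$.* The variable $F=I_k(\phi e_v)$ depends only on $Y^1,\dots,Y^K$. Its projection is therefore invariant under permutations of the other letters. So the projection equals $\sum_Oc_O\bar S_O$, where $O$ runs over the orbits of words and $\bar S_O$ is the average of $S(Y)^w_1$ over $O$. The set of orbit types does not depend on $d\ge2K$, and $\|\mathcal Le_v\|_1=\sum_O|c_O|$.

Conditionally on $Y^1,\dots,Y^K$, the sum $\sum_Oc_O\bar S_O$ is a U-statistic of order $K$ in the other $d-K$ coordinates. Its kernel is the same sum for $d=2K$. Hoeffding's decomposition gives
$$\Big\|F-\sum_Oc_O\bar S_O\Big\|_{L^2}^2=\|F-u_0(c)\|_{L^2}^2+\sum_{r=1}^K\binom Kr^2\binom{d-K}r^{-1}\|u_r(c)\|_{L^2}^2.$$
The canonical components $u_r(c)$ are linear in $c$ and do not depend on $d$.

Choose orthonormal bases of their ranges. Then $c$ solves a weighted least squares problem with positive weights, a right side of norm at most $\|F\|_{L^2}$, and a matrix that does not depend on $d$. The matrix has full column rank, by linear independence for $d=2K$. By Cramer's rule and the Cauchy–Binet formula, the solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle 1990). These do not depend on the weights. Hence $\sum_O|c_O|\le C$.

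*Step 2: the form of $\mathcal L$.* The law of $W$ is invariant under the orthogonal group, and the speeds are equal. So $\mathcal L$ commutes with the action of this group. The first fundamental theorem of invariant theory (Goodman and Wallach 2009, Section 5.3) states that invariant tensors are spanned by products of Kronecker deltas. Thus
$$\mathcal L=\sum_\pi a_\pi B_\pi,$$
where $\pi$ runs over the perfect matchings of $k$ input and $l\le K$ output positions, and $B_\pi$ is the product of deltas over the pairs of $\pi$.

Let $o(\pi)\le\lfloor K/2\rfloor$ be the number of pairs that join two output positions. We claim that one can take $|a_\pi|\le Cd^{-o(\pi)}$. For the finitely many $d<2K$, this holds because $\|\mathcal L\|\le C$. For $d\ge2K$, label the pairs of $\pi$ by distinct letters. The corresponding entry of $\mathcal L$ is exactly $a_\pi$. Fix labels in $\{1,\dots,K\}$ for the pairs that touch an input, and vary the other labels. This produces at least $(d/2)^{o(\pi)}$ entries of one vector $\mathcal Le_v$, so Step 1 proves the claim.

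*Step 3: return to $X$.* In $B_\pi g_v$, a pair of inputs contributes a scalar $\Omega_{ab}\in[-1,1]$. An input–output pair contributes a factor $g_a$. A pair of outputs contributes the identity tensor, which equals $\sum_{a,b}(\Omega^{-1})_{ab}\,g_a\otimes g_b$. So $B_\pi g_v$ is a combination of tensors $g_w$ whose coefficients have absolute sum at most $(d\mu)^{o(\pi)}$.

Since $\mu\ge1$, the projection of $I_k(f)$ is $\sum_wc_wS(X)^w_1$ with $\sum_w|c_w|\le C\mu^{\lfloor K/2\rfloor}$. The map $\Pi$ takes the same value on $I_k(f)$ and on its projection. Lemma 1 and (3) complete the proof. $\square$

**Proof of Theorem 1.** Put $\tau=\gamma/100$. Let $\mathcal Z=\{\mathrm{sign}(\beta_A)\}$ in part (a) and $\mathcal Z=[-1,1]^A$ in part (b).

*Step 1: the unstandardized design.* Take
$$x=\Sigma^{-1/2}S_A,\qquad f_j=S_j-S_A^\top\Pi S_j,\qquad u_w=\Sigma^{-1/2}e_w/\sqrt\zeta\quad(w\in A).$$

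In part (a), let $\epsilon=\sqrt{\zeta q/m}$ and $z=\mathrm{sign}(\beta_A)$. Apply Lemma 4 to the vector $\Sigma^{-1/2}z/\epsilon$. For this choice, $\epsilon F_j=z^\top(\hat\Pi S_j-\Pi S_j)$.

In part (b), let $\epsilon=\sqrt{\zeta q^2/m}$ and do the same for each of the $q$ vectors $z=qe_w$. The cube lies in the convex hull of the vectors $\pm qe_w$, so the bounds extend to all of $\mathcal Z$. The union bound is harmless, because $qpe^{-T}\le e^{-T/3}$ and $\log q\le C\log s$.

In both parts, $\epsilon\le\gamma\,3^{-K}C_*^{-1/2}$. Choose $C_*$ to be a large absolute constant. Then choose $C$ in (5) so large that the error term $C\eta$ in Lemma 3 is at most $\tau/2$. Lemmas 3 and 4 give, for all $z\in\mathcal Z$ and $j\notin A$,
$$|z^\top\hat\Pi S_j|\le1-\gamma+\tau(1+\|f_j\|_N),\qquad\|\hat\Sigma^{-1}z\|_\infty\le(1+\tau)\zeta,\tag{17}$$
except with probability $Ce^{-c\min(T,s)}$.

*Step 2: standardization.* Except with probability of the same form,
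$$\|\hat\Sigma^{-1}\|\le2\zeta,\qquad\min_j\hat\sigma_j\ge1-\tau,\qquad\sum_{w\in A}(\hat\sigma_w-1)^2\le\tau^2/\zeta.\tag{18}$$
The first bound follows from (F3). For the second, the lower tail inequality for nonnegative variables gives
$$\mathbb P(\hat\sigma_j^2\le1-\tau)\le\exp\big(-N\tau^2/(2\,\mathbb ES_j^4)\big)\le e^{-T}.$$
For the third, use $|\hat\sigma_w-1|\le|\hat\sigma_w^2-1|$ and (F2). The vector $\sqrt\zeta\,(\hat\sigma_w-1)_{w\in A}$ has $L^r$ norm at most $C\gamma\big(\sqrt{r/T}+r^K/(T\sqrt m)\big)$. Since $s^K\le T\sqrt m$, this is at most $\tau/e$ for $r=c\min(T,s)$.

Let $\Lambda=\mathrm{diag}(\hat\sigma_w)_{w\in A}$. Then
$$\hat\Delta_{AA}^{-1}=\Lambda\hat\Sigma^{-1}\Lambda,\qquad\hat\Delta_{jA}\hat\Delta_{AA}^{-1}z=(\Lambda z)^\top\hat\Pi S_j/\hat\sigma_j.$$
By (18) and (3),
$$|\Lambda z-z|\le\tau/\sqrt\zeta,\qquad|\hat\Pi S_j|\le\sqrt{2\zeta}\,\hat\sigma_j,\qquad\|f_j\|_N\le\hat\sigma_j+1+\tau.$$
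Combining these with (17), we obtain for all $z\in\mathcal Z$ and $j\notin A$
$$|\hat\Delta_{jA}\hat\Delta_{AA}^{-1}z|\le\frac{1-\gamma+3\tau}{1-\tau}+3\tau\le1-\frac\gamma2,\qquad\|\hat\Delta_{AA}^{-1}z\|_\infty\le2\zeta,\qquad\|\hat\Delta_{AA}^{-1}\|\le4\zeta.\tag{19}$$

*Step 3: the primal–dual construction.* Condition on paths satisfying (18) and (19). Let $P^\perp$ project onto the orthogonal complement of the columns of $\tilde S_A$. Consider the vector supported on $A$ given by
$$\hat\beta_A=\tilde\beta_A+\hat\Delta_{AA}^{-1}\tilde S_A^\top\varepsilon/N-\lambda\hat\Delta_{AA}^{-1}z.\tag{20}$$
It satisfies $\tilde S_A^\top(y-\tilde S\hat\beta)=N\lambda z$. For $j\notin A$,
$$\frac{\tilde S_j^\top(y-\tilde S\hat\beta)}{N\lambda}=\hat\Delta_{jA}\hat\Delta_{AA}^{-1}z+\frac{\tilde S_j^\top P^\perp\varepsilon}{N\lambda}.\tag{21}$$
Suppose that $z$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_A$ and that (21) lies in $(-1,1)$ for all $j\notin A$. Then $\hat\beta$ is the unique solution of (1) (Wainwright 2009, Lemma 1).

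The noise terms in (20) and (21) do not depend on $z$. They are centered Gaussian variables, with variances at most $4\zeta\sigma^2/N$ and $\sigma^2/(N\lambda^2)$ respectively. So their absolute values are all below $\zeta\lambda$ and $\gamma/2$ respectively, except with probability
$$2p\,e^{-\gamma^2N\lambda^2/(8\sigma^2)}\le2e^{-\gamma^2N\lambda^2/(16\sigma^2)}.$$
Then, for every $z\in\mathcal Z$, the quantity (21) lies in $(-1,1)$ and $\|\hat\beta-\tilde\beta\|_\infty\le3\zeta\lambda$.

In part (a), $|\tilde\beta_w|\ge4(1-\tau)\zeta\lambda>3\zeta\lambda$ for $w\in A$. Hence $\mathrm{sign}(\hat\beta_A)=z$, as required. In part (b), take $z$ to be the subgradient in the optimality condition for (1) restricted to vectors supported on $A$. That condition is exactly (20). $\square$

**Proof of Theorem 2.** Put $z=\mathrm{sign}(\beta_A)$ and $\xi=S_A^\top z$. For a word $u$ of length $k<K$, define
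$$V_u=(k+1)!\int_0^1\big(S(X)_t^u\big)^2dt,\qquad\nu=\max_u\mathbb E[V_u\xi^2].$$
Then $\mathbb EV_u=1$, and each moment of $V_u$ is bounded in terms of $K$ by (F1). Taking $u=\emptyset$ shows that $\nu\ge q$. We first prove the conclusion whenever $N\le\nu\log d$.

*Step 1: reduction to the design.* A unique Lasso solution has linearly independent active columns. So we may assume $N\ge q$, and then $\hat\Delta_{AA}$ is almost surely invertible by the small-ball bound in (F3). Put
$$\hat\xi=\tilde S_A\hat\Delta_{AA}^{-1}z,\qquad Z_j=\hat\Delta_{jA}\hat\Delta_{AA}^{-1}z=\langle S_j,\hat\xi\rangle_N/\hat\sigma_j.$$
On $\mathcal E$, for some $\lambda$ the quantity (21) is at most one for all $j\notin A$. Suppose that $Z_j>1$ for some $j\notin A$. With conditional probability at least $1/2$, we have $\tilde S_j^\top P^\perp\varepsilon\ge0$, and then (21) exceeds one for every $\lambda$. It therefore suffices to show that $\mathbb P(\max_{j\notin A}Z_j>1)\to1$. This reduction follows Wainwright (2009).

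*Step 2: a conditional variance.* For a word $u$ and a constant $R$, let $V_n$ be the sample values of $V_u$, and put $\hat\nu=N^{-1}\sum_nV_n1_{V_n\le R}\,\hat\xi_n^2$. We choose $u$ and $R$ so that
$$\hat\nu\to\infty\ \text{in probability},\qquad\mathbb P(N\le1.1\,\hat\nu\log d)\to1.\tag{22}$$
By passing to subsequences, we may assume that $N/q$ either tends to infinity or stays bounded.

Suppose $N/q\to\infty$. Let $u$ attain $\nu$. Choose $R$ so that $\mathbb E[V_u1_{V_u>R}\,\xi^2]\le Cq/R\le\nu/100$. With $\Lambda$ as in the previous proof,
$$\hat\xi_n-\xi_n=S_{nA}^\top\hat\Sigma^{-1}\big((\Lambda z-z)-(\hat\Sigma z-z)\big).$$
Second moment bounds and (F3) give $\|\hat\xi-\xi\|_N=O_P(q/\sqrt N)=o_P(\sqrt q)$. By Chebyshev's inequality, $\hat\nu=\mathbb E[V_u1_{V_u\le R}\,\xi^2]+o_P(q)$. This gives (22).

Suppose $N/q$ is bounded. Take $u=\emptyset$ and $R=1$. Then $\hat\nu=z^\top\hat\Delta_{AA}^{-1}z\ge q^2/(z^\top\hat\Delta_{AA}z)$. Since $N\ge q$,
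$$(z^\top\hat\Delta_{AA}z)^{1/2}\le\|\xi\|_N+\sum_{w\in A}|1-\hat\sigma_w|=O_P(\sqrt q).$$
So $q/\hat\nu=O_P(1)$, and (22) holds because $\log d\to\infty$.

*Step 3: independent trials.* Condition on the sample paths of the coordinates that appear in $A$ or in $u$. At least $d/2$ letters $b$ remain. For each of them, the column of the word $(u,b)$ has the conditional law of $(\sqrt{V_n}\,G_n)_{n\le N}$, where $G$ is a standard Gaussian vector. These columns are conditionally independent. We work on the event, of probability tending to one, that $N\le1.1\hat\nu\log d$, that $N^{-1}\sum_nV_n\le1.1$, and that $\hat\nu\ge10^4R$.

Let $a$ be the unit vector in the direction of $(\sqrt{V_n}\,1_{V_n\le R}\,\hat\xi_n)_n$. Write $G=\alpha a+G'$, where $G'$ is orthogonal to $a$ and independent of the standard normal variable $\alpha$. Then
$$\langle\sqrt VG,\hat\xi\rangle_N=\alpha\sqrt{\hat\nu/N}+\langle\sqrt VG',\hat\xi\rangle_N,\qquad\|\sqrt VG\|_N\le|\alpha|\sqrt{R/N}+\|\sqrt VG'\|_N.$$
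By Markov's inequality and the symmetry of $G'$, with probability at least $1/22$ we have both $\|\sqrt VG'\|_N\le1.1$ and $\langle\sqrt VG',\hat\xi\rangle_N\ge0$.

Put $\alpha_0=1.2\sqrt{N/\hat\nu}$, so that $\alpha_0^2/2\le0.792\log d$. For large $d$, the event $\alpha\in[\alpha_0,\alpha_0+1]$ has probability at least $d^{-0.8}$. On it, $|\alpha|\sqrt{R/N}<0.1$ for large $N$. When both events occur, $Z_{(u,b)}>1$. The probability that this happens for no letter $b$ is at most $(1-d^{-0.8}/22)^{d/2}$, which tends to zero.

*Step 4: the two cases.* Since $p\le d^{K+1}$ and $\nu\ge q$, part (a) follows.

For part (b), let $u=(1,\dots,1)$ have length $k=K-1$. Given $X^1$, the variable $\xi$ is $\mathcal N(0,qV_u)$. Hence $\nu\ge q\,\mathbb EV_u^2$. We have $M_t:=S(X)^u_t=t^{k/2}\mathrm{He}_k(X_t^1/\sqrt t)/k!$, where $\mathrm{He}_k$ is the monic Hermite polynomial. The product formula $\mathrm{He}_k^2=\sum_r\binom kr^2(k-r)!\,\mathrm{He}_{2r}$ and the Cauchy–Schwarz inequality give
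$$\mu_k:=\frac{\mathbb E\,\mathrm{He}_k(X_1^1)^4}{k!^2}=\sum_{r=0}^k\binom kr^2\binom{2r}r=\sum_{i+j+l=k}\binom k{i,j,l}^2\ge\frac{9^k}{\binom{k+2}2}.$$
Because $M^2$ is a submartingale, $\mathbb E[M_t^2M_{t'}^2]\ge\mathbb EM_{\min(t,t')}^4$. Therefore
$$\mathbb EV_u^2\ge K^2\mu_k\int_0^1\!\!\int_0^1\min(t,t')^{2k}\,dt\,dt'=\frac{K\mu_k}{2K-1}\ge\frac{9^{K-1}}{K(K+1)}.$$
Thus $\nu\log d\ge9^{K-1}(K+1)^{-3}q\log p$, which proves part (b). $\square$
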